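\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfmu}{\boldsymbol{\mu}}
\newcommand{\bfphi}{\boldsymbol{\phi}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Proof of the Variational Formulation of Particle Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Yi, Cort\'es, and
Atanasov: after the time change $\lambda=1-e^{-t}$, the transient density of the
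log-homotopy particle flow solves the Fisher-Rao gradient flow of the
Kullback-Leibler divergence. We restart the homotopy from its current density,
with the ratio of the posterior to that density in the role of the likelihood.
The derivative of the resulting identity is the flow equation itself, so the
gradient never has to be evaluated along the path. The argument uses only
monotone convergence and needs no smoothness, boundedness, or moment conditions
at positive times. We also give a short proof of the companion theorem, which
identifies the Gaussian Fisher-Rao particle flow with the Exact Daum and Huang
flow.
\end{abstract}

\noindent\textbf{Keywords:} Particle Flow, Fisher-Rao Gradient Flow, Tempering,
Variational Inference

\section{Introduction}

The purpose of this work is to simplify the proof of a connection between two
ways of computing a Bayesian posterior. The log-homotopy particle flow
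\citep{daum2007,daum2010} raises the likelihood to a power $\lambda$ and follows
the resulting \emph{transient density} from the prior, at $\lambda=0$, to the
posterior, at $\lambda=1$. Variational inference instead decreases the
Kullback-Leibler (KL) divergence to the posterior.

\citet[Theorem~3]{yi2025} show that the two methods trace the same curve when
the descent starts at the prior and is measured in the Fisher-Rao metric. For
linear Gaussian models, they also show that the particles trace the same curves
(their Theorem~5). Several proofs of the first result are available, and we
begin by describing them.

\subsection{Related Work}

\paragraph{Direct Verification}
\citet[Proposition~1]{domingo2023} and \citet{yi2025} compute the two sides of
the flow equation separately. They differentiate the transient density and its
normalizing constant at a general $\lambda$. They then insert the transient
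density into the Fisher-Rao gradient and cancel the constants. The two
expressions differ by a factor $1-\lambda$, which is matched by the time change.

\paragraph{Variation of Constants}
\citet[Lemma~2.2]{lu2023} and \citet[Appendix~B.1]{chen2023} take a solution of
the flow and integrate the linear equation satisfied by its logarithm. This
proves that any solution is the transient density. The theorem considered here
is the converse implication, for which \citet{lu2023} refer to substitution into
the equation.

\paragraph{Tempering and Information Geometry}
The link between gradient flows of divergences and geodesics of exponential
families goes back at least to \citet{fujiwara1995}. Two later works are closest
to our argument. \citet[Appendix~B]{gess2026} compute, on Polish spaces, the
initial velocity of the exponential geodesic between two measures and relate it
to the Fisher-Rao gradient. \citet[Equations~(7) and~(11)]{chopin2024} observe
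that a tempering step is an entropic mirror descent step, which they view as a
time discretization of the Fisher-Rao flow. Our identity \eqref{eq:restart} is
their recursion with step size $1-e^{-h}$, and its derivative is an initial
velocity of the kind computed by Gess and M\"uller.

\paragraph{Gaussian Particle Flows}
The midpoint velocity in Section~\ref{sec:gaussian} is the mean-field form of
the continuous Kalman update of \citet{bergemann2010}.
\citet[Theorem~4.1]{dai2021} give an equivalent expression for the Exact Daum
and Huang (EDH) flow. The linear equation that we use for the Gaussian
parameters is an instance of the linearity of these gradient flows in natural
parameters \citep{fujiwara1995}.

\subsection{Paper Contributions and Organization}

The contribution of this paper lies in the proofs. The two theorems are known,
as are the ingredients credited above. For the main theorem, we replace the two
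computations and their comparison by one derivative of one identity. Since the
earlier proofs are not long, the saving in length is modest, but the shorter
argument also justifies the differentiation under the integral sign, which
\citet{yi2025} carry out formally. For the Gaussian theorem the saving is
larger: four auxiliary matrix identities and two applications of the Woodbury
formula are replaced by a single identity, and the solution of the parameter
flow is derived instead of being supplied in advance. None of the cited results
is used in the proofs.

Section~\ref{sec:background} defines the flows, Section~\ref{sec:main} proves
the main theorem, and Section~\ref{sec:gaussian} treats the Gaussian case.

\paragraph{Notation}
The symbol $\bbE_q$ stands for expectation under a density $q$ on $\bbR^n$, and
$p_{\calN}(\,\cdot\,;\bfmu,\Sigma)$ for the Gaussian density with mean $\bfmu$
and covariance $\Sigma$. We write $f\propto g$ if $f/g$ is a positive number
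independent of $\bfx$. The operators $\nabla$ and $\nabla^2$ act on $\bfx$, and
a dot indicates a derivative in $t$.

\section{Background}\label{sec:background}

Fix a measurement $\bfz\in\bbR^m$. Let $p$ be the prior density on $\bbR^n$ and
let $L(\bfx)=p(\bfz|\bfx)$ be the likelihood. We take both to be measurable and
positive, with $\int Lp\,\dd\bfx<\infty$; zeros are addressed in
Remark~\ref{rem:scope}. The posterior is the density $\pi\propto Lp$.

\subsection{Particle Flow}

The transient density at pseudo-time $\lambda\in[0,1]$ is
\begin{equation}\label{eq:transient}
  p_\lambda=\frac{L^\lambda p}{\int L^\lambda p\,\dd\bfx}.
\end{equation}
It is well defined because $0<L^\lambda\le 1+L$, and it is smooth in $\bfx$
whenever $p$ and $L$ are. The following assumption is used only for the Gaussian
results.

\begin{assumption}[Linear Gaussian Model]\label{ass:gaussian}
We have $p(\bfx)=p_{\calN}(\bfx;\hat\bfx,P)$ and
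$L(\bfx)=p_{\calN}(\bfz;H\bfx,R)$, where $P$ and $R$ are positive definite and
$H\in\bbR^{m\times n}$ is arbitrary.
\end{assumption}

In this case, put $S=H^\top R^{-1}H$ and $\bfy=H^\top R^{-1}\bfz$, so that
$\nabla\log L(\bfx)=\bfy-S\bfx$. Completing the square shows that $p_\lambda$ is
Gaussian with parameters
\begin{equation}\label{eq:parameters}
  \Sigma=(P^{-1}+\lambda S)^{-1},\qquad
  \bfmu=\Sigma(P^{-1}\hat\bfx+\lambda\bfy).
\end{equation}
The EDH flow of \citet{daum2010} moves particles with velocity
$\bfphi(\bfx,\lambda)=A_\lambda\bfx+\bfb_\lambda$, where
\begin{equation}\label{eq:edh}
\begin{split}
  A_\lambda&=-\tfrac12PH^\top(R+\lambda HPH^\top)^{-1}H,\\
  \bfb_\lambda&=(I+2\lambda A_\lambda)
     \bigl(A_\lambda\hat\bfx+(I+\lambda A_\lambda)P\bfy\bigr).
\end{split}
\end{equation}

\subsection{Fisher-Rao Gradient Flow}

For a positive density $q$, put $w=\pi/q$. Then
$D_{KL}(q\|\pi)=-\bbE_q[\log w]$. Since $\log w\le w$ and $\bbE_q[w]=1$, the
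divergence is finite exactly when $\log w$ is $q$-integrable. The gradient is
defined at such $q$, and we recall its form for completeness.

Write tangent vectors at $q$ as $qf$ with $\bbE_q[f]=0$. The Fisher-Rao inner
product of $qf$ and $qg$ is $\bbE_q[fg]$. For bounded $f$ and $s\to0$,
\[
  D_{KL}(q+sqf\,\|\,\pi)
  =\bbE_q\bigl[(1+sf)(\log(1+sf)-\log w)\bigr]
  =D_{KL}(q\|\pi)-s\,\bbE_q[f\log w]+O(s^2).
\]
The negative gradient is therefore $q$ times the centered version of $\log w$,
and the Fisher-Rao gradient flow is the equation
\begin{equation}\label{eq:flow}
  \frac{\partial q_t}{\partial t}
  =q_t\Bigl(\log\frac{\pi}{q_t}-\bbE_{q_t}\Bigl[\log\frac{\pi}{q_t}\Bigr]\Bigr).
\end{equation}

\section{Transient Density as a Fisher-Rao Trajectory}\label{sec:main}

Equation \eqref{eq:flow} involves only the current density and the posterior. We
therefore express the homotopy in terms of these two densities \emph{before}
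differentiating. The current density serves as a new prior, and $\pi/q_t$ is the
part of the likelihood that has not yet been used.

\begin{theorem}[Transient Density Solves the Fisher-Rao Flow]\label{thm:main}
Let $\lambda(t)=1-e^{-t}$, and let $q_t=p_{\lambda(t)}$ for $t\ge0$, so that
$q_0=p$. Then \eqref{eq:flow} holds at every $\bfx$ for every $t>0$. It also
holds at $t=0$, with a right derivative, whenever the gradient is defined there,
that is, whenever $D_{KL}(p\|\pi)<\infty$.
\end{theorem}

\begin{proof}
Fix $t$ and put $w=\pi/q_t\propto L^{e^{-t}}$. Since
$\lambda(t+h)=\lambda(t)+e^{-t}(1-e^{-h})$, for all $h\ge-t$ we have
\begin{equation}\label{eq:restart}
  q_{t+h}=q_t\,\frac{w^{\epsilon}}{\bbE_{q_t}[w^{\epsilon}]},
  \qquad \epsilon=1-e^{-h},
\end{equation}
with a finite denominator. By convexity of $\epsilon\mapsto w^\epsilon$, the
$q_t$-integrable functions $(w^\epsilon-1)/\epsilon$ tend monotonically to
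$\log w$ as $\epsilon\to0$ from either side. Thus $\log w$ is $q_t$-integrable:
it lies between two of these functions if $t>0$, and this is the hypothesis if
$t=0$. By monotone convergence, $\bbE_{q_t}[w^\epsilon]$ has derivative
$\bbE_{q_t}[\log w]$ at $\epsilon=0$. Differentiating \eqref{eq:restart} at
$h=0$, where $\epsilon=0$ and $\dd\epsilon/\dd h=1$, gives
$\partial_tq_t=q_t(\log w-\bbE_{q_t}[\log w])$, which is \eqref{eq:flow}.
\end{proof}

The proof contains one exchange of a limit and an integral, and every proof must
establish this exchange in some form. Indeed, after division by
$e^{-t}q_t$, equation \eqref{eq:flow} for the curve $p_{\lambda(t)}$ states that
$\frac{\dd}{\dd\lambda}\log\int L^\lambda p\,\dd\bfx=\bbE_{p_\lambda}[\log L]$.

\begin{remark}[Scope of the Theorem]\label{rem:scope}
The condition at $t=0$ does not weaken the statement of \citet{yi2025}, since
without it the expectation in \eqref{eq:flow} diverges at $t=0$. This happens
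for a Cauchy prior on $\bbR$ with $L(x)=p_{\calN}(z;x,1)$, and
Theorem~\ref{thm:main} still covers all $t>0$ in that example.

If $p$ or $L$ has zeros and $\int Lp\,\dd\bfx>0$, the proof for $t>0$ applies on
$\Omega=\{Lp>0\}$ with $h>-t$, while $q_t$ vanishes outside $\Omega$. If also
$D_{KL}(p\|\pi)<\infty$, then $p=0$ almost everywhere outside $\Omega$, and the
proof applies on $\Omega$ at $t=0$ as well.

Finally, replacing $(p,L)$ by $(q_0,\pi/q_0)$ gives the solution starting from
any positive density $q_0$.
\end{remark}

Theorem~\ref{thm:main} concerns densities. In the next section we turn to the
particles.

\section{Gaussian Fisher-Rao Particle Flow}\label{sec:gaussian}

For a differentiable curve of Gaussian densities
$g_t=p_{\calN}(\,\cdot\,;\bfmu_t,\Sigma_t)$, let $V_t=\log g_t-\log(Lp)$. The
Gaussian Fisher-Rao parameter flow and particle velocity of \citet{yi2025} are
\begin{gather}
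  \dot\bfmu_t=-\Sigma_t\,\bbE_{g_t}[\nabla V_t],\qquad
  \frac{\dd\Sigma_t^{-1}}{\dd t}=\bbE_{g_t}[\nabla^2V_t],
  \label{eq:parameterflow}\\
  \tilde\bfphi(\bfx,t)=-\Sigma_t\Bigl(\bbE_{g_t}[\nabla V_t]
     +\tfrac12\bbE_{g_t}[\nabla^2V_t]\,(\bfx-\bfmu_t)\Bigr).
  \label{eq:velocity}
\end{gather}
We compare \eqref{eq:velocity} with \eqref{eq:edh} by showing that each
evaluates $\nabla\log L$ halfway between the particle and the mean.

\begin{theorem}[The Fisher-Rao and EDH Velocities Agree]\label{thm:edh}
Under Assumption~\ref{ass:gaussian}, the unique solution of
\eqref{eq:parameterflow} with $g_0=p$ is $g_t=p_{\lambda(t)}$, where
$\lambda(t)=1-e^{-t}$. Along this solution,
\[
  \tilde\bfphi(\bfx,t)=\dot\lambda(t)\,\bfphi(\bfx,\lambda(t)),
  \qquad \bfx\in\bbR^n,\ t\ge0.
\]
\end{theorem}

\begin{proof}
For any Gaussian curve, $V_t$ is quadratic. Hence $\nabla^2V_t$ is a constant
matrix and $\bbE_{g_t}[\nabla V_t]=\nabla V_t(\bfmu_t)$. Using
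$\nabla\log g_t(\bfx)=-\Sigma_t^{-1}(\bfx-\bfmu_t)$, we have
\begin{align*}
  \partial_t\nabla V_t(\bfx)
    &=\Sigma_t^{-1}\dot\bfmu_t-\frac{\dd\Sigma_t^{-1}}{\dd t}\,(\bfx-\bfmu_t),\\
  \nabla V_t(\bfx)&=\nabla V_t(\bfmu_t)+[\nabla^2V_t]\,(\bfx-\bfmu_t).
\end{align*}
Comparing coefficients, \eqref{eq:parameterflow} is equivalent to
$\partial_t\nabla V_t=-\nabla V_t$. As $V_0=-\log L$, this is equivalent to
$\nabla V_t=-e^{-t}\nabla\log L$, that is, to $g_t\propto L^{1-e^{-t}}p$. In
view of \eqref{eq:parameters}, this proves the first claim. Moreover,
\eqref{eq:velocity} becomes
\begin{equation}\label{eq:midpoint}
  \tilde\bfphi(\bfx,t)
  =-\Sigma_t\nabla V_t\Bigl(\frac{\bfx+\bfmu_t}{2}\Bigr)
  =e^{-t}\,\Sigma_t\Bigl(\bfy-S\,\frac{\bfx+\bfmu_t}{2}\Bigr).
\end{equation}

Now put $\lambda=\lambda(t)$ and drop subscripts. By \eqref{eq:parameters},
\[
  \Sigma^{-1}PH^\top=H^\top R^{-1}(R+\lambda HPH^\top),
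\]
so $A=-\frac12\Sigma S$, and then
$I+2\lambda A=\Sigma(\Sigma^{-1}-\lambda S)=\Sigma P^{-1}$. Since $A$ commutes
with $I+2\lambda A$, we obtain
\[
  \bfb=A(I+2\lambda A)(\hat\bfx+\lambda P\bfy)+(I+2\lambda A)P\bfy
      =A\bfmu+\Sigma\bfy.
\]
Thus $\bfphi(\bfx,\lambda)=\Sigma\bigl(\bfy-\frac12S(\bfx+\bfmu)\bigr)$, and
multiplication by $\dot\lambda(t)=e^{-t}$ gives \eqref{eq:midpoint}.
\end{proof}

It also follows that these velocities carry the prior along the transient
density. This recovers the exactness of the EDH flow
\citep[Lemma~1]{yi2025}.

\begin{corollary}[Exact Transport]
Under Assumption~\ref{ass:gaussian}, a particle drawn from $p$ and moved with
velocity $\tilde\bfphi$ has density $p_{\lambda(t)}$ at time $t$. Moved with
velocity $\bfphi$, it has density $p_\lambda$ at each pseudo-time
$\lambda\in[0,1]$.
\end{corollary}

\begin{proof}
By \eqref{eq:parameterflow} and \eqref{eq:velocity},
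$\tilde\bfphi(\bfx,t)=\dot\bfmu_t+B_t(\bfx-\bfmu_t)$ with
$B_t=\frac12\dot\Sigma_t\Sigma_t^{-1}$. This field is affine, so the law of the
particle stays Gaussian, and its mean and covariance satisfy
\[
  \dot\bfm_t=\dot\bfmu_t+B_t(\bfm_t-\bfmu_t),\qquad
  \dot C_t=B_tC_t+C_tB_t^\top.
\]
The pair $(\bfmu_t,\Sigma_t)$ solves these linear equations with the same
initial values, so it equals $(\bfm_t,C_t)$. Theorem~\ref{thm:edh} now gives the
first claim, and the second for $\lambda<1$. The case $\lambda=1$ follows
because \eqref{eq:parameters} and \eqref{eq:edh} are continuous on $[0,1]$.
\end{proof}

\section{Conclusions}

We obtained the variational formulation of particle flow by differentiating the
restart identity \eqref{eq:restart}, for an arbitrary prior and likelihood. In
the linear Gaussian case, the parameter flow reduces to
$\partial_t\nabla V_t=-\nabla V_t$, and the Fisher-Rao and EDH velocities reduce
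to the same midpoint expression. Both arguments rest on the fact that the ratio
of the posterior to the current density is proportional to $L^{e^{-t}}$.

\end{document}
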